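# WILKS' THEOREM AND THE ARTIFICIAL REGRESSOR F TEST FOR CONVEX DISCREPANCIES WITH MANY GAUSSIAN REGRESSORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bai, Rao and Wu (1992) freed the drop-in-discrepancy test of nuisance parameters by dividing by the drop that a few artificial regressors produce. Their F limit needs a fixed dimension and a locally quadratic expected discrepancy. We show that the quadratic shape arises by itself when a model contains many Gaussian regressors. Let an arbitrary convex function of the fitted values be minimized over $k$ Gaussian regressors independent of it, and let $K\to\infty$. Suppose that, for most $k\le K$, the logarithm of the ratio of the lengths of the primal and dual solutions is $o_p(\sqrt K)$. Then, for all but $o(K)$ sizes $k\le K$, the drop due to further Gaussian regressors is asymptotically chi-square, up to an explicit factor. No smoothness, additivity or error model is needed.

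Two consequences follow for Lipschitz convex discrepancy functions with a unique minimum. First, suppose that the tested regressors are linear in the nuisance regressors plus independent sub-Gaussian noise, and that the errors are independent, with Hölder distribution functions and a moment of some positive order. After a random polylogarithmic number of Gaussian regressors is added, the F test is asymptotically exact for every nuisance design with up to $(1-c)n$ columns. Second, for centered Gaussian designs of dimension proportional to $n$ and iid continuous errors, the test is asymptotically exact as it stands.

*Key words and phrases:* Artificial regressors, convex duality, Gaussian comparison, high-dimensional regression, least absolute deviations, M-estimation, Wilks phenomenon.

## 1. Introduction

Consider the linear model

$$y=X\beta+W\gamma+e, \tag{1.1}$$

where $y$ is an $n$-vector, $X$ is an $n\times q$ matrix of regressors under test, and $W$ is an $n\times m$ matrix of nuisance regressors. Let $\rho$ be a convex function. For any list of matrices, let $D(\cdot)$ denote the minimum of $\sum_i\rho(y_i-\theta_i)$ over all $\theta$ in the span of their columns.

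The natural statistic for the hypothesis $\beta=0$ is the drop $D(W)-D(W,X)$. In fixed dimension and under regularity conditions, its limit is a multiple of $\chi^2_q$; see Schrader and Hettmansperger (1980) and Koenker and Bassett (1982). The multiple depends on the unknown error law. Bai, Rao and Wu (1992, Theorem 4.1) eliminated it by bringing in an $n\times s$ matrix $Z$ of artificial regressors. They proved that

$$T=\frac{s\,[D(W)-D(W,X)]}{q\,[D(W,X)-D(W,X,Z)]}\xrightarrow{\mathcal D}F(q,s). \tag{1.2}$$

Their aim was a theory under minimal conditions. Three restrictions remain in it: the dimension is fixed, the leverages tend to zero, and the expected score has a positive derivative at the origin. Without the last one the limiting criterion need not be quadratic (Knight (1998)), and (1.2) can fail.

The study of growing dimension goes back to Huber (1973), Portnoy (1985) and Mammen (1989). For Gaussian designs with $m/n\to\kappa\in(0,1)$, the size of the estimation error was found by El Karoui, Bean, Bickel, Lim and Yu (2013), Donoho and Montanari (2016) and Thrampoulidis, Abbasi and Hassibi (2018). The drop is more delicate, being a difference of order one between two minima of order $n$. Sur, Chen and Candès (2019) proved that it is a rescaled chi-square for logistic and related smooth likelihoods. Their result was extended by Sur and Candès (2019) and Zhao, Sur and Candès (2022). These proofs expand a smooth additive criterion around leave-one-out solutions. We know of no corresponding result for least absolute deviations.

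In this paper we show that the chi-square law needs neither smoothness nor additivity. Let $L$ be any convex function on $R^n$, and let $V_k$ be its minimum over the span of $k$ standard Gaussian vectors. Let $\hat b_k$ be the vector of fitted coefficients and $\hat u_k$ the vector of scores at the fit. Under a weak bound on $|\hat b_k|/|\hat u_k|$, we prove that for almost all sizes $k$,

$$2(V_k-V_{k+q})\ \text{ behaves like }\ \frac{|\hat b_k|\,|\hat u_k|}{\sqrt k}\,\chi^2_q . \tag{1.3}$$

More precisely, the whole profile criterion is asymptotically quadratic, even in non-Gaussian directions. Any other parameters can be absorbed into $L$ by minimizing over them, so the nuisance design may be arbitrary. The Gaussian regressors may be genuine, or the statistician may supply them. In contrast with Bai, Rao and Wu, we require the regressors under test to be random.

The proof has three steps. The ratio $|\hat b_k|/|\hat u_k|$ is shown to be almost increasing in $k$ for every convex $L$, so it is locally constant at most sizes. At such a size the nearly optimal score vectors form a convex set inside a thin spherical shell, and therefore a set of small diameter. The criterion is then a linear function plus a radial one, and minimizing out some of its variables makes it quadratic in the others.

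The theorems are stated in Section 2 and proved in Section 3. Section 4 treats the power of the test and the role of the added regressors. Section 5 contains examples.

The following notation is used:

- $|\cdot|$ is the Euclidean norm, and a prime on a matrix or vector denotes its transpose;
- $L^*(u)=\sup_\theta\{u'\theta-L(\theta)\}$ is the conjugate of $L$, and $\partial L$ is its subdifferential;
- $h$ is a standard normal vector, independent of everything else;
- $\omega(U)=E\sup_{u\in U}h'u$ is the Gaussian width of a set $U$.

Limits are taken as $n\to\infty$. The integers $d,q,s\ge1$, the function $\rho$ and the constant $C$ in the assumptions are fixed. Other quantities may depend on $n$.

## 2. Statements of Main Theorems and Assumptions

We begin with a general criterion and then return to the model (1.1).

**(A$_1$).** $L$ is a finite convex function on $R^n$, possibly random. The vectors $g_1,g_2,\dots$ are $N(0,I_n)$, the integer $J$ is uniform on $\{1,\dots,K\}$, and $\Xi$ is a random $n\times d$ matrix. All of these are independent.

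**(A$_2$).** The rows $\xi_i$ of $\Xi$ are independent, with mean $0$, covariance matrix $I_d$ and $E\exp(|\xi_i|^2/C)\le C$. We put $B=1$ if they are normal and $B=\log n$ otherwise.

Write $G_k=(g_1,\dots,g_k)$ and

$$V_k=\inf_{b\in R^k}L(G_kb),\qquad \Psi_k(t)=\inf_{b\in R^k}L(G_kb+\Xi t),\quad t\in R^d. \tag{2.1}$$

If the first infimum is attained, let $\hat b_k$ be the shortest minimizer. Let $\hat u_k$ be the shortest vector $u\in\partial L(G_k\hat b_k)$ with $G_k'u=0$. When both vectors are nonzero, define

$$\tau_k=\frac{|\hat b_k|}{|\hat u_k|},\qquad a_k=\frac{|\hat b_k|}{\sqrt k},\qquad \sigma_k=a_k|\hat u_k|,\qquad S_k=\frac{\Xi'\hat u_k}{|\hat u_k|}. \tag{2.2}$$

In all other cases put $\tau_k=\infty$.

**(A$_3$).** $\sqrt K/B^4\to\infty$ and $\log\tau_J=o_p(\sqrt K/B^4)$.

This is the only restriction on $L$. When $K$ is a power of $n$, it allows the ratio $\tau_J$ to be larger or smaller than every power of $n$. It cannot be omitted; see Section 5.4.

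**Theorem 2.1.** *Under the assumptions* (A$_1$)–(A$_3$), *for any fixed* $c>0$,

$$\sup_{|t|\le c}\Big|\frac{\Psi_J(a_Jt)-V_J}{\sigma_J}-S_J't-\frac12|t|^2\Big|\to0\quad\text{in probability.} \tag{2.3}$$

**Theorem 2.2.** *Under the assumptions* (A$_1$)–(A$_3$), *let* $\mathcal E$ *be a fixed subspace of* $R^d$ *with orthogonal projection* $P_{\mathcal E}$. *Then*

$$2\Big[V_J-\inf_{t\in\mathcal E}\Psi_J(t)\Big]\Big/\sigma_J=|P_{\mathcal E}S_J|^2+o_p(1). \tag{2.4}$$

*Any minimizer* $\hat t$ *of* $\Psi_J$ *on* $\mathcal E$ *satisfies*

$$\hat t/a_J=-P_{\mathcal E}S_J+o_p(1). \tag{2.5}$$

*Moreover,* $S_J\xrightarrow{\mathcal D}N(0,I_d)$ *if* $\Xi$ *is normal, or if* $\max_i|\hat u_{Ji}|/|\hat u_J|\to0$ *in probability.*

For the model (1.1) we make the following assumptions.

**(U$_1$).** $\rho$ is convex, $\rho(0)=0$, and $0<\rho(t)\le C(1+|t|^C)$ for $t\ne0$.

**(U$_2$).** $W$ is nonrandom of rank $m$, and $m+K\le(1-1/C)n$.

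**(U$_3$).** $X=W\Pi+\Xi_0\Sigma^{1/2}$, where $\Pi$ and $\Sigma>0$ are unknown constant matrices, and $\Xi_0$ is independent of $e$ and satisfies (A$_2$) with $d=q$.

**(U$_4$).** The errors are independent, $E|e_i|^{1/C}\le C$, and $P(e_i\in I)\le C|I|^{1/C}$ for every interval $I$ of length $|I|$.

The errors need not be identically distributed or centered, and they need not have densities. Nothing is assumed about the leverages of $W$ or about derivatives of the expected score. A random $W$ can be treated by conditioning.

The statistician draws $J$, $G_J$ and a standard normal matrix $Z$, independently of each other and of the data. Let $T_J$ be the statistic (1.2) with $W$ replaced by $(W,G_J)$. Let $\beta^*$ and $\zeta^*$ be the coefficients of $X$ and $Z$ in any M-estimate based on $(W,G_J,X,Z)$.

**Theorem 2.3.** *Assume* (U$_1$)–(U$_4$) *and one of the following:*

(i) $\Xi_0$ *is normal and* $K/\log^2n\to\infty$;

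(ii) $\rho$ *is Lipschitz and* $K/\log^{10}n\to\infty$.

*Then there are positive random variables* $a$, *not depending on* $\beta$ *or* $\gamma$, *such that*

$$a^{-1}\big(\Sigma^{1/2}(\beta^*-\beta),\ \zeta^*\big)\xrightarrow{\mathcal D}N(0,I_{q+s}). \tag{2.6}$$

*If* $\beta=0$, *then*

$$T_J\xrightarrow{\mathcal D}F(q,s). \tag{2.7}$$

In the usual proportional setting, neither the extra regressors nor the random model size is needed.

**Theorem 2.4.** *Let* $\rho$ *be Lipschitz and satisfy* (U$_1$). *Let the errors be iid with any fixed continuous distribution function. Let the rows of* $(X,W)$ *be iid centered normal vectors with a nonsingular covariance matrix, independent of the errors, and let* $\Sigma$ *be the conditional covariance of a row of* $X$ *given* $W$. *Suppose that* $m/n\to\kappa\in(0,1)$.

*Then there are constants* $\alpha_*,\upsilon_*>0$, *depending only on* $\rho$, $\kappa$ *and the error law, such that* (2.6) *holds with* $G_J$ *omitted and* $a=\alpha_*/\sqrt m$. *If* $\beta=0$, *then*

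$$2[D(W)-D(W,X)]\xrightarrow{\mathcal D}\frac{\alpha_*\upsilon_*}{\sqrt\kappa}\,\chi^2_q\qquad\text{and}\qquad T\xrightarrow{\mathcal D}F(q,s). \tag{2.8}$$

We compare these statements with the closest earlier ones. Theorem 2.1 has the form of Theorem 2.1 of Bai, Rao and Wu (1992), where the quadratic term comes from an assumption on the expected score. Here it is a conclusion. Theorems 2.2 and 2.4 carry the law of Sur, Chen and Candès (2019) over to criteria with no derivatives. The Wilks phenomenon of Boucheron and Massart (2011) also covers nonsmooth criteria, but it is a concentration inequality and does not give a limit law.

Normality of coordinates in proportional dimension was proved by Lei, Bickel and El Karoui (2018) for smooth, strongly convex $\rho$. Bellec, Shen and Zhang (2021) treated penalized estimates with differentiable $\rho$ and Gaussian designs. At the cost of the added regressors, (2.6) allows a nondifferentiable $\rho$, a non-Gaussian $X$ and an arbitrary $W$ together.

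**Note 1.** By Markov's inequality, Theorem 2.1 is equivalent to the statement that (2.3) holds uniformly over a nonrandom set of sizes containing all but $o(K)$ members of $\{1,\dots,K\}$. In this form it applies to Gaussian regressors already present in the data, and gives (1.3). Exceptional sizes do occur; see Section 5.4.

**Note 2.** Replacing $n$ by $np$, Theorems 2.1 and 2.2 apply to the $p$-variate model of Bai, Rao and Wu when each response has its own independent standard normal regressors. They do not cover the model in which all responses share the same regressors and have separate coefficients. We make no claim that $\sqrt K$ in (A$_3$), or the powers of $\log n$, are the best possible.

## 3. Proofs of the Main Theorems

Fenchel duality (Rockafellar (1970), Theorem 31.1) gives

$$\inf_bL(G_kb+\theta)=\sup\{u'\theta-L^*(u):G_k'u=0\}. \tag{3.1}$$

Whenever $\hat u_k$ is defined, $-L^*(\hat u_k)=V_k$.

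For $j\le l$, call $(b,u)\in R^l\times R^n$ a *$(j,l)$-pair* if

$$G_j'u=0\quad\text{and}\quad L(G_lb)+L^*(u)\le0. \tag{3.2}$$

The pair is *proper* if $b\ne0$ and $u\ne0$, and its *ratio* is then $|b|/|u|$. For example, $(\hat b_k,\hat u_k)$ is a $(k,k)$-pair. Events asserting the existence of a pair are projections of Borel sets. We complete the probability space and choose pairs on such events by the measurable selection theorem.

We need five lemmas. The first collects known Gaussian inequalities. The use of Gordon's inequalities for random convex programs follows Stojnic (2013) and Thrampoulidis, Abbasi and Hassibi (2018).

**Lemma 1.** *Let* $x>0$, *and let* $U\subset R^n$ *be nonrandom and nonempty.*

(a) *If* $|u|\le\varrho$ *on* $U$, *where* $\varrho>0$, *then*
$$P\Big\{\inf_{|b|=1}\sup_{u\in U}u'G_kb\le\omega(U)-\varrho(\sqrt k+x)\Big\}\le e^{-x^2/2}.$$

(b) *If* $|u|=1$ *on* $U$, *then*
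$$P\Big\{\inf_{u\in U}|G_k'u|\le\sqrt k-1-\omega(U)-x\Big\}\le e^{-x^2/2}.$$

(c) *If* $f$ *is* $\delta$-*Lipschitz on* $R^n$ *and* $r>0$, *then, with an absolute constant* $C_0$,
$$P\Big\{\sup_{|b|=r}|f(G_kb)-Ef(rh)|>C_0\delta r(\sqrt k+x)\Big\}\le4e^{-x^2}.$$

**Proof.** For unit vectors $b_1,b_2$,
$$E(u_1'G_kb_1-u_2'G_kb_2)^2=|u_1-u_2|^2+(u_1'u_2)|b_1-b_2|^2.$$
This is at most the corresponding quantity for the process $h'u+\varrho g'b$, where $g\sim N(0,I_k)$, with equality when $b_1=b_2$. By the min-max comparison theorem of Gordon (1985), the variable in (a) has mean at least $\omega(U)-\varrho\sqrt k$. The variable in (b) has mean at least $E|g|-\omega(U)$ (Gordon (1988), Corollary 1.2). Gaussian concentration now gives (a) and (b).

For (c) we use the argument of Schechtman (2006). If $|b_1|=|b_2|$, then $G_k(b_1+b_2)$ and $G_k(b_1-b_2)$ are independent. Given the first, $f(G_kb_1)-f(G_kb_2)$ is an odd $\delta$-Lipschitz function of the second. It is therefore sub-Gaussian with parameter $\delta|b_1-b_2|$. Apply Dudley's inequality (Vershynin (2018), Theorem 8.1.6), together with concentration at one point of the sphere. ∎

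The next lemma is a planar form of a result of Alon, Pach, Pinchasi, Radoičić and Sharir (2005). It will take the place of a union bound over scales.

**Lemma 2.** *For* $i=1,2$, *let* $f_i,p_i$ *be real random variables on an event* $\Omega_i$ *of positive probability. There are events* $A_i\subset\Omega_i$ *with* $P(A_i)\ge P(\Omega_i)/4$ *such that*
$$f_1(z_1)-f_2(z_2)-p_1(z_1)p_2(z_2)$$
*is either nonnegative for all* $(z_1,z_2)\in A_1\times A_2$ *or nonpositive for all such pairs.*

**Proof.** Subtracting constants from $p_1$ and $p_2$ changes the expression by terms that can be absorbed into $f_1$ and $f_2$. So assume that $p_i$ has median $0$ on $\Omega_i$. Let $m_i^\pm$ be a median of $f_i$ on $\{\pm p_i\ge0\}$.

If $m_1^+\le m_2^+$, the expression is nonpositive on
$$\{p_1\ge0,\ f_1\le m_1^+\}\times\{p_2\ge0,\ f_2\ge m_2^+\}.$$
The case $m_1^-\le m_2^-$ is similar. If $m_1^+\ge m_2^-$, it is nonnegative on
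$$\{p_1\ge0,\ f_1\ge m_1^+\}\times\{p_2\le0,\ f_2\le m_2^-\}.$$
The case $m_1^-\ge m_2^+$ is similar. One of the four cases occurs, since otherwise $m_1^+>m_2^+>m_1^->m_2^->m_1^+$. ∎

The following monotonicity property is the main tool. It involves neither $n$ nor any feature of $L$.

**Lemma 3.** *Let* $L$ *be nonrandom,* $1\le j_1\le l_1\le j_2\le l_2$, *and* $x,r_1,r_2>0$. *Suppose that each of the following events has probability greater than* $16e^{-x^2/2}$:

$\Omega_1$: *there is a proper* $(j_1,l_1)$-*pair with ratio at least* $r_1$;

$\Omega_2$: *there is a proper* $(j_2,l_2)$-*pair with ratio at most* $r_2$.

*Then*

$$r_1\big(\sqrt{j_2}-\sqrt{l_1}-2x-1\big)\le r_2\big(\sqrt{l_2}-\sqrt{j_1}+2x+1\big). \tag{3.3}$$

**Proof.** Choose such a pair $(b_i,u_i)$ on $\Omega_i$. Put $f_i=L(G_{l_i}b_i)$, so that $L^*(u_i)\le-f_i$. Quantities with index $i$ are evaluated at a sample point $z_i\in\Omega_i$. Let
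$$c_{12}=\sqrt{l_2}-\sqrt{j_1}+2x+1,\qquad c_{21}=\sqrt{l_1}-\sqrt{j_2}+2x+1.$$

We claim that there are no events $A_i\subset\Omega_i$, each of probability greater than $e^{-x^2/2}$, such that

$$f_1-f_2\ge c_{12}|u_1||b_2|\quad\text{on }A_1\times A_2. \tag{3.4}$$

Suppose there were. Consider the nonrandom set $U=\{u_1(z)/|u_1(z)|:z\in A_1\}$. On $A_1$ the kernel of $G_{j_1}'$ meets $U$, so Lemma 1(b) gives $\omega(U)>\sqrt{j_1}-1-x$. By the definition of $L^*$, for $z_i\in A_i$,
$$u_1(z_1)'G_{l_2}(z_2)b_2(z_2)\le f_2-f_1\le-c_{12}|u_1||b_2|.$$
Hence on $A_2$,
$$\inf_{|b|=1}\sup_{u\in U}u'G_{l_2}b\le-c_{12}<\omega(U)-\sqrt{l_2}-x.$$
This contradicts Lemma 1(a), and the claim follows. Its proof did not use $l_1\le j_2$, so the claim also holds with the indices 1 and 2 interchanged.

Apply Lemma 2 to $f_1-f_2-c_{12}|u_1||b_2|$. By the claim, the nonpositive alternative must occur. Inside the resulting events, apply Lemma 2 to $f_2-f_1-c_{21}|u_2||b_1|$. Again the nonpositive alternative must occur. Adding the two inequalities at one point $(z_1,z_2)$ gives
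$$-c_{21}\,|b_1|/|u_1|\le c_{12}\,|b_2|/|u_2|.$$
This proves (3.3) if $c_{21}<0$. Otherwise (3.3) is trivial. ∎

The next lemma is a version of Lindeberg's replacement argument for convex functions.

**Lemma 4.** *Let* $\xi\in R^n$ *have independent coordinates with mean* $0$, *variance* $1$ *and* $E\exp(\xi_i^2/C)\le C$. *Suppose that* $\eta_n^2\log n\to0$, *and fix* $c\in(0,1)$. *For large* $n$, *all* $0\le\eta\le\eta_n$ *and all convex* $1$-*Lipschitz functions* $f$,

$$Ef\big(\sqrt{1+(1-c)\eta^2}\,h\big)-\frac1n\le Ef(h+\eta\xi)\le Ef\big(\sqrt{1+(1+c)\eta^2}\,h\big)+\frac1n. \tag{3.5}$$

**Proof.** Let $\varphi$ be the standard normal density and $\pi(z)=E(h_1-z)_+$, so that $\pi''=\varphi$. Put $M=3\sqrt{\log n}$. For $|z|\le M$ and $0\le v\le1$,
$$\big|\varphi(z-v\eta\xi_i)/\varphi(z)-1\big|\le(\eta M|\xi_i|+\eta^2\xi_i^2)e^{\eta M|\xi_i|}.$$
Taylor's formula therefore gives, uniformly in $i$, $\eta$ and $|z|\le M$,
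$$E(h_i+\eta\xi_i-z)_+=\pi(z)+\tfrac12\eta^2\varphi(z)(1+o(1)).$$
For $Y_\pm\sim N(0,1+(1\pm c)\eta^2)$ the same formula holds with $(1\pm c)\eta^2$ in place of $\eta^2$. Thus for large $n$ and $|z|\le M$,
$$E(Y_--z)_+\le E(h_i+\eta\xi_i-z)_+\le E(Y_+-z)_+.$$
For $z>M$ all three terms lie between $0$ and $2\varphi(M)\le n^{-4}$. For $z<-M$ use $E(Y-z)_+=-z+E(z-Y)_+$ and argue in the same way. So the two inequalities hold for all $z$, up to an error $n^{-4}$.

If $f_0$ is convex and $1$-Lipschitz on the line and $EY_1=EY_2$, then
$$Ef_0(Y_1)-Ef_0(Y_2)=\int\{E(Y_1-z)_+-E(Y_2-z)_+\}f_0''(dz),$$
where the measure $f_0''$ has mass at most $2$. Replacing the coordinates one at a time proves (3.5). ∎

The last lemma converts stability of the ratio into the quadratic expansion.

**Lemma 5.** *Assume* (A$_1$) *and* (A$_2$). *Let the nonrandom integers* $k,w$ *and the number* $\varepsilon>0$ *satisfy*
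$$w/B\to\infty,\qquad w/k\to0,\qquad \varepsilon w^2\to0.$$
*Put* $j=k-w$ *and* $l=j+36w$. *Suppose that, with probability tending to one,* $\tau_j$ *and* $\tau_l$ *are finite and the ratios of any two proper* $(j,l)$-*pairs differ by a factor of at most* $1+\varepsilon$. *Then* (2.3) *holds with* $k$ *in place of* $J$.

**Proof.** *Step 1: thin shells.* On the event in the hypothesis, consider the closed convex sets
$$\mathcal P=\{b\in R^l:L(G_lb)\le V_j\},\qquad \mathcal Q=\{u:G_j'u=0,\ -L^*(u)\ge V_l\}.$$
Every nonzero $b\in\mathcal P$ forms a proper pair with $\hat u_j$, and every nonzero $u\in\mathcal Q$ forms one with $\hat b_l$. Within each set, the lengths of nonzero elements therefore differ by a factor of at most $1+\varepsilon$. By convexity neither set contains $0$.

In particular $\mathcal P$ is compact. For $j\le i\le l$, it follows that $\hat b_i$ exists and lies in $\mathcal P$ when padded with zeros, and that $\hat u_i\in\mathcal Q$. If $u\in\mathcal Q$, then $(u+\hat u_j)/2\in\mathcal Q$, and so

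$$|u-\hat u_j|^2=2|u|^2+2|\hat u_j|^2-|u+\hat u_j|^2\le12\varepsilon|\hat u_j|^2 . \tag{3.6}$$

Put $\delta=4\sqrt\varepsilon$. Then $\delta w\to0$.

*Step 2: a Lipschitz version of the criterion.* Let $\mathcal F$ be generated by $L$ and $G_j$. On the event $\{\tau_j<\infty\}\in\mathcal F$, put $\nu=\hat u_j/|\hat u_j|$ and
$$c(u)=\frac{L^*(u)+V_j}{\sigma_j},\qquad \Phi(\theta)=\frac{\inf_bL(G_jb+a_j\theta)-V_j}{\sigma_j}.$$
Define
$$R(\theta)=\max\Big\{\frac{(u-\hat u_j)'\theta}{|\hat u_j|}-c(u):\ G_j'u=0,\ |u-\hat u_j|\le\delta|\hat u_j|\Big\}.$$
By (3.1), $c\ge0$ on the kernel of $G_j'$, and $c(\hat u_j)=0$. Thus $R$ is $\mathcal F$-measurable, convex, nonnegative and $\delta$-Lipschitz, with $R(0)=0$. It is nondecreasing along rays from the origin. Also $\Phi(\theta)\ge\nu'\theta+R(\theta)$, by (3.1).

Let $\Delta_i=(V_j-V_{j+i})/\sigma_j$. On the event of Step 1,

$$R(2\theta)\le\Delta_{36w}\quad\text{implies}\quad\Phi(\theta)=\nu'\theta+R(\theta). \tag{3.7}$$

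Indeed, if $u$ attains $R(\theta)$, then $R(2\theta)\ge2R(\theta)+c(u)\ge c(u)$, so $u\in\mathcal Q$. By (3.6), $u$ lies in the interior of the ball in the definition of $R$. By concavity it remains a maximizer when that constraint is removed, and (3.1) gives (3.7).

*Step 3: the mean of $R$.* The function $\lambda(r)=E[R(rh)\mid\mathcal F]$ is convex and nondecreasing on $[0,\infty)$. Write $\bar\lambda(z)=\lambda(z\sqrt w)/w$ and $\Gamma_i=(g_{j+1},\dots,g_{j+i})$.

Fix $z\in(0,6]$ and put $i=\lfloor z^2w\rfloor$. Let $v_i$ consist of the last $i$ coordinates of $\hat b_{j+i}/a_j$. Then $\Phi(\Gamma_iv_i)=-\Delta_i$. Using $u=\hat u_{j+i}$ in the definition of $R$ shows that
$$\nu'\Gamma_iv+R(\Gamma_iv)\ge-\Delta_i\quad\text{for all }v\in R^i.$$
Since the left side is at most $\Phi(\Gamma_iv)$, equality holds at $v_i$.

The law of $\hat b_{j+i}$ is invariant under rotations, because that of $G_{j+i}$ is. The share of the last $i$ coordinates in $|\hat b_{j+i}|^2$ therefore has the Beta$(i/2,j/2)$ law. With Step 1 and $w/j\to0$, this gives $|v_i|/\sqrt w\to z$ in probability. Also $|\Gamma_i'\nu|/\sqrt w\to z$, since $\Gamma_i'\nu$ is standard normal given $\mathcal F$.

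Fix $0\le z_1<z$ and $z_2\ge0$, and apply Lemma 1(c) on the spheres of radii $z_1\sqrt w$ and $z_2\sqrt w$. We obtain

$$\bar\lambda(z_1)-z^2-o_p(1)\le-\Delta_i/w\le\bar\lambda(z_2)-zz_2+o_p(1). \tag{3.8}$$

The left inequality uses the value at $v_i$ and the monotonicity of $R$ along rays. The right one uses the point of length $z_2\sqrt w$ in the direction $-\Gamma_i'\nu$.

Taking $z=6$ and $z_2=0$ shows that $\bar\lambda(z_1)\le36+o_p(1)$ for every $z_1<6$. The Lipschitz constants of $\bar\lambda$ on compact subsets of $[0,6)$ are therefore bounded in probability. So we may take $z_1=z$ in (3.8) when $z<6$. This gives
$$\bar\lambda(z_2)-\bar\lambda(z)\ge z(z_2-z)-o_p(1),\qquad z,z_2\in[0,6),$$
the case $z=0$ being trivial. Use this inequality in both directions on a fine fixed grid, and sum. It follows that $\bar\lambda(z)\to z^2/2$ in probability on $[0,6)$. By convexity, the one-sided derivatives converge uniformly on compact subsets of $(0,6)$. Consequently, for any fixed $c_1\ge0$,

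$$\sup_{\sqrt w/2\le r\le5\sqrt w}\big|\lambda\big(\sqrt{r^2+c_1}\big)-\lambda(r)-c_1/2\big|=o_p(1). \tag{3.9}$$

From (3.8) with $z=z_1=z_2=5$ we also get

$$\Delta_{36w}\ge\Delta_{25w}=(12.5+o_p(1))w. \tag{3.10}$$

*Step 4: adding the new regressors.* We show that, for each fixed $t\in R^d$,

$$\sup_{\sqrt w/2\le|v|\le4\sqrt w}\Big|R(\Gamma_wv+\Xi t)-\lambda(|v|)-\tfrac12|t|^2\Big|=o_p(1). \tag{3.11}$$

Take a grid of $O(w^{3/2})$ radii in $[\sqrt w/2,5\sqrt w]$, including the endpoints, with spacing at most $1/w$. Condition on $\mathcal F$, and write $\lambda(r,\theta)=E_hR(rh+\theta)$. We make three approximations, each uniform over the grid.

First, apply Lemma 1(c) given $\Xi$, with $x=\sqrt w$. On every sphere $|v|=r$ of the grid, $R(\Gamma_wv+\Xi t)$ is within $O_p(\delta w)$ of $\lambda(r,\Xi t)$.

Second, $\lambda(r,\cdot)$ is convex and $\delta$-Lipschitz. If $\Xi$ is normal, Gaussian concentration puts $\lambda(r,\Xi t)$ within $O_p(\delta\sqrt{\log w})$ of its mean. Otherwise, truncate the coordinates of $\Xi t$ at a large multiple of $\sqrt{\log n}$. This changes the vector with probability $o(1)$, and the expected length of the change is $o(1)$. By the inequality of Talagrand (1996), a convex $\delta$-Lipschitz function of independent variables bounded by $M$ is sub-Gaussian about its mean, with parameter $O(\delta M)$. The largest deviation over the grid is therefore $O_p(\delta\sqrt{\log n\log w})+o(1)$. In both cases the deviation is $o_p(1)$, since $w/B\to\infty$ and $\delta w\to0$.

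Third, in the normal case the mean of $\lambda(r,\Xi t)$ equals $\lambda(\sqrt{r^2+|t|^2})$. In the other case, apply Lemma 4 to $f=R(r\,\cdot)$ and $\eta=|t|/r$. This is allowed because $r\delta\to0$ and $w/\log n\to\infty$. For each fixed $c\in(0,1)$, the mean lies between the two numbers $\lambda(\sqrt{r^2+(1\pm c)|t|^2})\pm1/n$. In both cases (3.9) shows that the mean is $\lambda(r)+|t|^2/2+o_p(1)$.

This proves the approximation on the grid. In particular, the nonnegative convex function $v\mapsto R(\Gamma_wv+\Xi t)$ is $O_p(w)$ on the ball of radius $5\sqrt w$. Its Lipschitz constant on the ball of radius $4.5\sqrt w$ is thus $O_p(\sqrt w)$, and the same is true of $\lambda(|v|)$. Passing from the grid to all radii costs $O_p(w^{-1/2})$, which proves (3.11).

*Step 5: minimizing out $v$.* Apply (3.11) with $2t$ on the sphere of radius $4\sqrt w$. By convexity,
$$\sup_{|v|\le2\sqrt w}R(2\Gamma_wv+2\Xi t)\le(8+o_p(1))w.$$
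Hence, by (3.7), (3.10) and (3.11), uniformly on the shell $\sqrt w/2\le|v|\le2\sqrt w$,

$$\Phi(\Gamma_wv+\Xi t)=\big[\nu'\Gamma_wv+\lambda(|v|)\big]+\nu'\Xi t+\tfrac12|t|^2+o_p(1). \tag{3.12}$$

On the spheres of radii $\sqrt w/2$, $\sqrt w$ and $2\sqrt w$, the minima of the bracket are $-3w/8$, $-w/2$ and $0$, respectively, up to $o_p(w)$. With probability tending to one, the minimum of the left side over the shell is therefore attained in its interior. By convexity it is the global minimum in $v$.

The bracket does not depend on $t$. Minimizing (3.12) and subtracting the case $t=0$ gives
$$\frac{\Psi_k(a_jt)-V_k}{\sigma_j}-S_j't\to\tfrac12|t|^2\quad\text{in probability.}$$
The left side is convex in $t$, so the convergence is uniform on compact sets (Pollard (1991), Convexity Lemma).

Finally, Step 1 shows that $a_k/a_j\to1$, $\sigma_k/\sigma_j\to1$ and $\big|\hat u_k/|\hat u_k|-\nu\big|\to0$ in probability. Since $\Xi$ is independent of $(L,G_k)$ and $E|\Xi'u|^2=d|u|^2$, we have $S_j=O_p(1)$ and $S_k-S_j=o_p(1)$. The lemma follows. ∎

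### 3.1. Proof of Theorem 2.1

By (A$_3$) there are numbers $A\ge1$ with $A=o(\sqrt K/B^4)$ and $P(|\log\tau_J|>A)\to0$. On an event of probability tending to one, the conditional probability given $L$ is bounded by a nonrandom sequence tending to zero. If the theorem holds for every nonrandom sequence $L$ obeying that bound, it holds uniformly over them. We may therefore assume that $L$ is nonrandom.

There is a set $\mathcal K\subset\{1,\dots,K\}$ with $K-o(K)$ elements such that $P(|\log\tau_i|\le A)\to1$ uniformly for $i\in\mathcal K$. For such $i$, let $\mu_i$ be a median of $\log\tau_i$ given $|\log\tau_i|\le A$.

Let $x\to\infty$ so slowly that $x^{10}B^4A/\sqrt K\to0$, and put
$$w=\lceil xB\rceil,\qquad \varepsilon=(xw)^{-2},\qquad H=\lceil x^2\sqrt K/\varepsilon\rceil,\qquad \eta=10\varepsilon/x.$$
Then $H\ge x^4w^2$ and $AH/\varepsilon=o(K)$.

Suppose that the indices in Lemma 3 satisfy $l_1+H\le j_2\le K$ and $\sqrt{l_i}-\sqrt{j_i}\le1$. Then $\sqrt{j_2}-\sqrt{l_1}\ge x^2/(2\varepsilon)$, and the two brackets in (3.3) differ by at most $4x+4$. For large $n$, (3.3) thus implies

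$$\log r_2>\log r_1-\eta. \tag{3.1.1}$$

In particular, $\mu_{i_2}-\mu_{i_1}\ge-\eta$ whenever $i_1,i_2\in\mathcal K$ and $i_2-i_1\ge H$.

Put $H_1=2H+36w$, and list the members of $\mathcal K$ in each residue class modulo $H_1$ in increasing order. Along each list the increments of $\mu_i$ are at least $-\eta$, and their sum is at most $2A$. The total number of increments exceeding $\varepsilon/2$ is therefore at most
$$(4AH_1+2\eta K)/\varepsilon=o(K).$$
Consequently, for all but $o(K)$ values $k\le K$, the indices $j=k-w$ and $l=j+36w$ satisfy

$$j-H,\ j,\ l,\ l+H\in\mathcal K,\qquad \mu_{l+H}-\mu_{j-H}\le\varepsilon/2. \tag{3.1.2}$$

Take any sequence of such values $k$. Since $j>H$, we have $w/k\to0$ and, for large $n$, $\sqrt l-\sqrt j\le1$. Use (3.1.1) to compare the $(j,l)$-pairs first with $(\hat b_{j-H},\hat u_{j-H})$ and then with $(\hat b_{l+H},\hat u_{l+H})$. Outside an event of probability at most $32e^{-x^2/2}$, the logarithm of the ratio of every proper $(j,l)$-pair lies in
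$$(\mu_{j-H}-\eta,\ \mu_{l+H}+\eta).$$
By (3.1.2), this interval eventually has length at most $\log(1+\varepsilon)$. So Lemma 5 applies.

The sequence was arbitrary, so the expansion holds uniformly over the values $k$ satisfying (3.1.2). Averaging over $J$ completes the proof.

### 3.2. Proof of Theorem 2.2

We have $S_J=O_p(1)$. On $\mathcal E$, the quadratic $S_J't+|t|^2/2$ has its minimum $-|P_{\mathcal E}S_J|^2/2$ at $t_0=-P_{\mathcal E}S_J$. It exceeds this minimum by $r^2/2$ at distance $r$ from $t_0$.

Fix $r>0$. By (2.3) and convexity, with probability tending to one, $\Psi_J(a_J\,\cdot)$ attains its minimum on $\mathcal E$, and does so only within distance $r$ of $t_0$. This gives (2.4) and (2.5).

Given $L$, $J$ and $G_J$, the vector $S_J$ is a sum of the independent rows of $\Xi$, with weights whose squares add up to one. It is standard normal if $\Xi$ is normal. If the largest weight tends to zero, the Lindeberg theorem applies.

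### 3.3. Proof of Theorem 2.3

Put $\Xi=(\Xi_0,Z)$ and
$$\Lambda(z)=\min_{\gamma}\sum_i\rho\big(z_i-(W\gamma)_i\big),\qquad L(\theta)=\Lambda(e-\theta).$$
Assign coefficients $\tilde\beta$ to $X$ and $\zeta$ to $Z$, and minimize the discrepancy over those of $W$ and $G_J$. By (U$_3$), the result is $\Psi_J(t)$ with
$$t=\big(\Sigma^{1/2}(\tilde\beta-\beta),\ \zeta\big).$$

We shall prove that $\log\tau_J=O_p(\log n)$, which gives (A$_3$) in both cases. Bounds on random quantities below hold with probability tending to one. We write $V_0=L(0)$, and let $\hat u_0$ be the shortest element of $\partial L(0)$. For each $k$, the coordinates of $-\hat u_k$ are subgradients of $\rho$ at the residuals of the fit of $e$ on $(W,G_k)$.

*Lower bound for $|\hat u_k|$.* We use Corollary 1.4 of Rudelson and Vershynin (2015). It states that if each of the independent variables $e_i$ gives probability at most $p$ to every interval of length $2r$, and $P_0$ is an orthogonal projection of rank $n_0$, then
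$$P(|P_0e|\le r\sqrt{n_0})\le(C_0p)^{n_0},$$
with $C_0$ an absolute constant. By (U$_4$) we can fix $r>0$ with $C_0p\le1/2$.

Given $G_K$, apply this to the projection orthogonal to $W$, $G_K$ and any $\lfloor\sqrt n\rfloor$ coordinate vectors. Its rank is eventually at least $n/(2C)$, and there are at most $n^{\sqrt n}$ choices. By a union bound, every vector $e-\theta$ with $\theta$ in the span of $(W,G_K)$ has more than $\sqrt n$ coordinates exceeding $r/\sqrt{2C}$ in absolute value. At such points the subgradients of $\rho$ are bounded away from zero. Hence, for some constant $c>0$,

$$|\hat u_k|\ge c\,n^{1/4},\qquad 0\le k\le K. \tag{3.3.1}$$

*Upper bounds.* By (U$_4$), $\max_i|e_i|\le n^{A_1}$ for some constant $A_1$. The function $\rho$ grows at least linearly and at most polynomially. So the residuals and the lengths $|\hat u_k|$ are bounded by a power of $n$. For the same reason, the subgradients of $\Lambda$ on the cube $\max_i|z_i|\le n^{A_1}+1$ are bounded by some $n^{A_2}$.

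Let $P_\perp$ be the projection orthogonal to $W$. By (U$_2$) and Lemma 1(b), the smallest singular value of $P_\perp G_K$ is at least $1$. Since $P_\perp G_J\hat b_J$ is the projection of the difference between $e$ and a residual vector, $|\hat b_J|$ is also bounded by a power of $n$.

*Lower bound for $|\hat b_J|$.* For $0<\eta<1$, let $d_i$ be the symmetric second difference of $\Lambda$ at $e$, with step $\eta$ in the $i$th coordinate. Then $d_i/\eta$ is at most the mass that the second derivative of $\Lambda$ in that coordinate gives to $(e_i-\eta,e_i+\eta)$. Conditioning on the other errors and using Fubini's theorem and (U$_4$), we get
$$E\big[d_i/\eta;\ \max_l|e_l|\le n^{A_1}\big]\le2n^{A_2}C(2\eta)^{1/C}.$$
Choose $\eta=n^{-A_3}$ with $A_3$ so large that $\max_id_i\le\eta n^{-2}$ with probability tending to one.

The convex function $L(\theta)-V_0-\hat u_0'\theta$ is nonnegative. Its values at the two $i$th vertices of the set $\{\|\theta\|_1\le\eta\}$ add up to $d_i$. It is therefore at most $\eta n^{-2}$ on the whole set. Take $\theta=\pm\eta g_1/\|g_1\|_1$. Since $|\hat u_0'g_1|\ge n^{-1/2}$ and $\|g_1\|_1\le n$, we obtain
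$$\eta n^{-2}\le V_0-V_1\le V_0-V_J\le|G_J'\hat u_0|\,|\hat b_J|.$$
So $|\hat b_J|$ is at least a negative power of $n$. This proves that $\log\tau_J=O_p(\log n)$.

*Conclusion.* In case (ii) the coordinates of $\hat u_J$ are bounded, so (3.3.1) gives the last condition of Theorem 2.2. In both cases, therefore, $S_J\xrightarrow{\mathcal D}N(0,I_{q+s})$. Now (2.6) follows from (2.5), with $a=a_J$.

Split $S_J$ into its first $q$ coordinates $S^{(1)}$ and its last $s$ coordinates $S^{(2)}$. When $\beta=0$, (2.4) shows that the two drops in $T_J$ are
$$\tfrac12\sigma_J\big(|S^{(1)}|^2+o_p(1)\big)\quad\text{and}\quad\tfrac12\sigma_J\big(|S^{(2)}|^2+o_p(1)\big).$$
This proves (2.7).

### 3.4. Proof of Theorem 2.4

We may assume that $\rho$ is $1$-Lipschitz. The span of $W$ is that of a standard normal matrix $G_m$, and $X=W\Pi+\Xi_0\Sigma^{1/2}$ with $\Xi_0$ standard normal and independent of $W$. After changing the signs of the Gaussian matrices, we can take
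$$L(\theta)=\sum_i[\rho(e_i+\theta_i)-\rho(e_i)].$$
Put $r=\sqrt\kappa$, $j=m-\lfloor\sqrt n\rfloor$ and $l=m+\lfloor\sqrt n\rfloor$. We shall find $\alpha_*,\upsilon_*>0$ such that

$$\sup\Big\{\big||b|-\alpha_*\big|+\big||u|/\sqrt n-\upsilon_*\big|:\ (b,u)\text{ is a }(j,l)\text{-pair}\Big\}=o_p(1). \tag{3.4.1}$$

A pair for a narrower range of indices, padded with zeros, is also a $(j,l)$-pair. All the minima are attained, since $L$ is coercive. So (3.4.1) allows us to apply Lemma 5 at $k=m$, with some $\varepsilon\to0$ and with $w\to\infty$ sufficiently slowly. It also gives $\sqrt m\,a_m\to\alpha_*$ and $\sigma_m\to\alpha_*\upsilon_*/r$ in probability. The theorem then follows as in Section 3.2 and at the end of Section 3.3.

The constants come from the system of equations of El Karoui et al. (2013). We use the Hilbert space formulation of Bellec and Koriyama (2023), who proved existence and uniqueness of its solution. We give the argument because (3.4.1) concerns all pairs, and not only the solution.

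*The limiting problem.* In expectations, let $e$ denote a single error and $h$ an independent standard normal scalar. Let $\|\cdot\|$ be the norm on the space $\mathcal H$ of square integrable functions of $(e,h)$. Put
$$\ell(t)=\rho(e+t)-\rho(e),\qquad \ell^*(v)=\rho^*(v)-ve+\rho(e)\ge0.$$
For $v\in\mathcal H$, define
$$I(v)=E\ell^*(v),\qquad N(v)=E(hv)-r\|v\|.$$
If $I(v)<\infty$, then $|v|\le1$. Since the error law is continuous, the derivative $\psi(e)$ of $\rho$ at $e$ exists almost surely, and $I$ vanishes only at $v=\psi(e)$. By (U$_1$), $\rho^*$ is bounded near $0$ and $\rho^*(v)=o(|v|)$ as $v\to0$.

As $r<1$, some symmetric truncation $\bar h$ of $h$ has $N(\bar h)>0$. Let $v_0$ be a small positive multiple of $\bar h$ on $\{|e|\le M\}$, and let $v_0=\psi(e)$ elsewhere. For large $M$, we have $I(v_0)<\infty$ and $N(v_0)>0$.

By weak compactness, $I$ has a minimizer $v_*$ on $\{N\ge0\}$. The point $v_0$ verifies Slater's condition. So there is a multiplier $\alpha_*\ge0$ such that $v_*$ maximizes $\alpha_*N-I$ and $\alpha_*N(v_*)=0$. If $\alpha_*=0$, then $v_*=\psi(e)$, which is impossible because $N(\psi(e))<0$. Hence $\alpha_*>0$ and $N(v_*)=0$.

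Also $\upsilon_*:=\|v_*\|$ is positive. Otherwise $I(0)<\infty$, and so $E|e|<\infty$. For small $c>0$, the function $v=\bar h+c\operatorname{sign}e$ has $N(v)>0$. As $\eta\downarrow0$,
$$I(\eta v)-I(0)=-\eta cE|e|+o(\eta),$$
which contradicts the minimality of $v_*=0$.

The functional $N$ is differentiable at $v_*$, with gradient $\theta_*/\alpha_*$, where $\theta_*=\alpha_*(h-rv_*/\upsilon_*)$. Thus, whenever $v_*$ maximizes $\alpha N-I$ for some $\alpha\ge0$, the first order condition gives

$$v_*\in\partial\rho\big(e+(\alpha/\alpha_*)\theta_*\big)\quad\text{a.s.} \tag{3.4.2}$$

With $\alpha=\alpha_*$, this says that $e+\theta_*$ is the image of $e+\alpha_*h$ under the proximal map of $(r\alpha_*/\upsilon_*)\rho$. For fixed $e$, therefore, $\theta_*$ is a continuous function of $h$. It takes every real value, because $v_*$ is bounded. Since $E(\theta_*v_*)=\alpha_*N(v_*)=0$, we also have

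$$E\ell(\theta_*)=-I(v_*),\qquad \|\alpha_*h-\theta_*\|=r\alpha_*. \tag{3.4.3}$$

*Two comparisons.* Fix $\eta>0$ and $v,\vartheta\in\mathcal H$ with $I(v)<\infty$. We claim that, with probability tending to one,

$$L(G_lb)/n\ge|b|(N(v)-\eta)-I(v)-\eta\quad\text{for all }b\in R^l, \tag{3.4.4}$$

$$-L^*(u)/n\le E\ell(\vartheta)+\frac{|u|}{\sqrt n}\big(\|\alpha_*h-\vartheta\|-r\alpha_*\big)+\eta\quad\text{whenever }G_j'u=0. \tag{3.4.5}$$

For (3.4.4), consider the set
$$U=\{u:\ |u|\le\sqrt n(\|v\|+\eta/3),\ L^*(u)\le n(I(v)+\eta)\},$$
which depends only on the errors. By the law of large numbers, the vector with coordinates $v(e_i,h_i)$ lies in $U$ with probability tending to one. Its inner product with $(h_1,\dots,h_n)$ is $nE(hv)+o_p(n)$. Gaussian concentration then gives $\omega(U)\ge nE(hv)-o_p(n)$. Now use Lemma 1(a) and the inequality $L(G_lb)\ge u'G_lb-L^*(u)$.

For (3.4.5), let $U_0$ be the set of all $u\in R^n$ that violate the displayed inequality. It depends only on the errors, and $|u|\le\sqrt n$ on it. Put $\theta_i=\vartheta(e_i,h_i)$. With probability tending to one, every $u\in U_0$ satisfies
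$$\alpha_*\sum_ih_iu_i\le L(\theta)+L^*(u)+|u|\Big\{\sum_i(\alpha_*h_i-\theta_i)^2\Big\}^{1/2}\le r\alpha_*\sqrt n\,|u|-n\eta/2.$$
It follows that, with probability tending to one, $0\notin U_0$ and the set $\{u/|u|:u\in U_0\}$ is either empty or of width at most $\sqrt n\,(r-\eta/(3\alpha_*))$. By Lemma 1(b), the kernel of $G_j'$ misses $U_0$ with probability tending to one.

*Identification of the limit.* For a $(j,l)$-pair, the left side of (3.4.4) is at most the left side of (3.4.5). Taking $v=v_0$ bounds $|b|$ by a constant, and $|u|/\sqrt n\le1$. Consider the system of inequalities

$$\alpha N(v)-I(v)\le E\ell(\vartheta)+\upsilon\big(\|\alpha_*h-\vartheta\|-r\alpha_*\big)\quad\text{for all }v,\vartheta\in\mathcal H. \tag{3.4.6}$$

It suffices to show that $(\alpha_*,\upsilon_*)$ is its only possible nonnegative solution $(\alpha,\upsilon)$. For then, by compactness, finitely many choices of $(v,\vartheta)$ and one small $\eta$ exclude all points outside a given neighborhood of $(\alpha_*,\upsilon_*)$.

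Take $\vartheta=\theta_*$. By (3.4.3), $v_*$ maximizes $\alpha N-I$. So (3.4.2) holds both for $\alpha$ and for $\alpha_*$. If $\alpha\ne\alpha_*$, the numbers $e+\theta_*$ and $e+(\alpha/\alpha_*)\theta_*$ have strictly opposite signs with positive probability. By (U$_1$), $\rho$ cannot have a common subgradient at two such points. Hence $\alpha=\alpha_*$.

Next take $v=v_*$. By (3.4.3), $\theta_*$ minimizes $E\ell(\vartheta)+\upsilon\|\alpha_*h-\vartheta\|$. The first order condition is $(\upsilon/\upsilon_*)v_*\in\partial\rho(e+\theta_*)$ almost surely. Now $e+\theta_*$ is unbounded above, and all subgradients of $\rho$ tend to the same positive limit at $+\infty$. Comparison with (3.4.2) gives $\upsilon=\upsilon_*$. This proves (3.4.1) and the theorem.

## 4. Further Discussion of the Test

### 4.1. Power and confidence regions

Since (2.3) describes the whole profile, it also gives the local power.

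**Theorem 4.1.** *Under the assumptions of Theorem 2.3, suppose that* $\Sigma^{1/2}\beta/a\to\mu$ *in probability, where* $a=a_J$ *and* $\mu$ *is a constant vector. Then* $T_J$ *converges in distribution to the noncentral* $F(q,s)$ *law with noncentrality* $|\mu|^2$. *The same holds for* $T$ *under the assumptions of Theorem 2.4, with* $a=\alpha_*/\sqrt m$.

**Proof.** The fit without $X$ and $Z$ corresponds to the point $t=(-\mu+o_p(1),0)$ in (2.3). The other two fits do not depend on $\beta$. After division by half the scale factor, the two drops are $|S^{(1)}-\mu|^2+o_p(1)$ and $|S^{(2)}|^2+o_p(1)$. ∎

The artificial regressors also studentize the estimate. Put $\hat\Sigma=X'P_\perp X/(n-m)$. Chebyshev's inequality gives $\Xi_0'P_\perp\Xi_0/(n-m)\to I_q$ in probability. By (2.6),

$$\frac{s\,(\beta^*-\beta)'\hat\Sigma(\beta^*-\beta)}{q\,|\zeta^*|^2}\xrightarrow{\mathcal D}F(q,s).$$

A confidence ellipsoid is thus obtained from a single fit, without estimating a density or solving equations for $\alpha_*$ and $\upsilon_*$.

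### 4.2. The added regressors cannot be omitted from Theorem 2.3

Take $\rho(t)=|t|$, $m=0$, $\beta=0$ and $X$ standard normal. Let the errors have distribution function $\frac12(1+|t|^{1/3}\operatorname{sign}t)$ on $[-1,1]$. Then (U$_4$) holds, and $E(|e_1-t|-|e_1|)=\frac34|t|^{4/3}$ for $|t|\le1$.

Let $\xi_i$ be the rows of $(X,Z)$. As in Knight (1998), the convex process
$$n\sum_i\big(|e_i-n^{-3/2}\xi_i't|-|e_i|\big)$$
converges to $-S't+c|t|^{4/3}$, where $S$ is standard normal and $c>0$. The minimum of the limit is a negative multiple of $|S|^4$. Hence, with independent $Q_1\sim\chi^2_q$ and $Q_2\sim\chi^2_s$,
$$T\xrightarrow{\mathcal D}\frac{Q_1/q}{Q_2/s}\cdot\frac{Q_1}{2Q_1+Q_2}.$$
This limit is less than half of an $F(q,s)$ variable, whereas $T_J$ has the F limit.

## 5. Some Examples

### 5.1. Least squares and $L_p$-norms

For $\rho(t)=t^2$ and standard normal $X$ and $Z$, the statistic $T$ has exactly the F distribution for every fixed response outside the span of $W$. See Dümbgen and Davies (2018) for this point of view. Theorem 2.2 is an asymptotic version of that fact for general convex criteria. Theorem 2.3(i) covers $\rho(t)=|t|^p$ for every $p\ge1$.

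### 5.2. Least absolute deviations, regression quantiles and Huber's function

These functions are Lipschitz and satisfy (U$_1$), so Theorems 2.3, 2.4 and 4.1 apply under their conditions on the design and the errors. The error density may vanish or be infinite at the relevant quantile. It need not exist at all; for instance, the Cantor distribution satisfies (U$_4$).

### 5.3. Criteria that are not additive

Replace $\sum_i\rho(z_i)$ by a norm $\|z\|_0$ satisfying $n^{-C}|z|\le\|z\|_0\le n^C|z|$. After multiplication by $n^C$, its subgradients at nonzero points have lengths between $1$ and $n^{2C}$.

In case (i), Section 3.3 uses the form of the criterion only to obtain $|\hat u_k|\ge1$ and polynomial upper bounds for residuals and subgradients. So Theorem 2.3(i) holds for every such norm. This includes the minimax criterion $\max_i|z_i|$. When $W$ contains an intercept, it also includes the Wilcoxon dispersion $\sum_{i<j}|z_i-z_j|$, through the norm obtained by adding $|\sum_iz_i|$.

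### 5.4. Limits of Theorem 2.1

Some condition such as (A$_3$) is needed. Let
$$L(\theta)=\tfrac12\sum_{i=1}^n(M^{-i}\theta_i-1)^2.$$
For fixed $n$ and $M\to\infty$, the span of the first $k$ weighted columns converges almost surely to the span of the first $k$ coordinate vectors. So $V_k\to(n-k)/2$. If $M$ grows fast enough with $n$, all successive drops tend to $1/2$, and no rescaling makes them independent chi-squares.

Exceptional sizes can occur even under (A$_3$). Let $K=\lfloor n/2\rfloor$, $k_0=\lfloor n/4\rfloor$ and
$$L(\theta)=\tfrac12n^4\sum_{i\le k_0}(\theta_i-1)^2+\tfrac12\sum_{i>k_0}(\theta_i-1)^2.$$
With probability tending to one, the vector of ones is at distance at least $1$ from the span of $G_K$, and the singular values of $G_K$ are of order $\sqrt n$. The normal equations then give $\log\tau_J=O_p(\log n)$.

Now $V_{k_0-1}$ is at least $n^4/2$ times a variable with a $\chi^2_1$ limit. On the other hand, interpolating the first $k_0$ coordinates shows that $V_{k_0}=O_p(n^2)$. The ratio of the two drops following the size $k_0-1$ therefore tends to infinity in probability, and the expansion fails at that size.
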